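\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sdw}{sdw}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
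\numberwithin{equation}{section}

\begin{document}

\title[Locally Finite Convex Approximation]
{Locally Finite Convex Approximation of Co-Radiant Sets:
Separation without Compactness and a Converse to Corson's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the separable Banach spaces, and more generally the Banach
spaces with a strong Markushevich basis, that admit a locally finite
covering by bounded convex sets. They are exactly the spaces with a
$C^\infty$ bump function that locally depends on finitely many coordinates.
One locally finite covering by bounded weakly closed sets, or one such bump
with no continuity at all, already forces every open covering to have a
locally finite convex refinement. In the separable case, it suffices that
some nonempty bounded open set be a weak $G_\delta$. This turns the
obstructions of Corson and of Fonf and Zanco into a characterization.

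The same spaces are precisely those in which every closed co-radiant set has
locally finite relative outer approximations by superlevels of superlinear
functions, and those in which such superlevels separate all disjoint closed
radiant and co-radiant sets. No compactness is assumed, and the exterior of
the unit ball is a sufficient test set.

When the pieces must come from an arbitrary prescribed directionally fine
family, the answer depends on the set instead of the space. For a separable
direction set, approximation is always possible if and only if that set is
$\sigma$-compact.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Radiant sets are stable under multiplication by scalars in $[0,1]$, and
co-radiant sets under multiplication by scalars in $[1,+\infty)$. They need
not be convex, but they can be studied through convex sets. By a theorem of
Zaffaroni \cite{Zaffaroni2007}, each point outside a closed radiant set lies
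in a superlevel of a continuous superlinear function that misses the set.
Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM2} passed from points to sets.
They approximated every closed co-radiant set with compact direction set by
finitely many such superlevels, drawn from any convex directionally fine
family of cones \cite{GM1}. Their results on separation preservation,
penalization, and recovery rest on this approximation.

In infinite dimensions, compactness of the direction set excludes every set
with an interior point. Finiteness cannot survive its removal: a finite union
of closed convex sets is weakly closed, so it contains the origin whenever it
contains the exterior of the unit ball. The natural substitute is local
finiteness. The approximating set then remains closed, and near each point it
is still a finite disjunction of convex constraints. We ask in which spaces
all closed co-radiant sets can be approximated in this way.

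The question leads to a classical covering problem. Corson \cite{Corson}
proved in 1961 that no infinite-dimensional reflexive space has a locally
finite covering by bounded convex sets, whereas $c_0$ has one. Answering a
question of Klee, Fonf and Zanco \cite{FZ} showed that a space with a locally
finite covering by bounded weakly closed sets is $c_0$-saturated. The spaces
with locally finite convex \emph{tilings} have been characterized
\cite{Fonf,DDRS}. For coverings, whose members may overlap and need not have
any flat face, we know of no earlier characterization.

Our main result gives one for all Banach spaces with a strong Markushevich
basis, a class containing the separable and the weakly compactly generated
spaces. \emph{Such a space has a locally finite covering by bounded convex
sets if and only if it has a $C^\infty$ bump function that locally depends on
finitely many coordinates. In that case every open covering has a locally
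finite refinement by open convex sets.} Convexity of the given covering may
be replaced by weak closedness. The given bump may also be discontinuous, so
the result removes both the continuity and the Schauder basis from a
smoothing theorem of H\'ajek and Johanis \cite{HJ}.

All these hypotheses produce a bounded set, called flat below, inside which
one can move from each point along a subspace of finite codimension. The
subspace may depend on the point in an arbitrary way. We approximate each
vector by points of nearly minimal norm in a decreasing sequence of convex
cells, and we follow these approximations by a walk in the flat set. The walk
is bounded, so it must stop for every vector of large norm. The main step is
to prove that the cells where it stops form a locally finite family.

The question about co-radiant sets has the same answer. In the spaces just
described, locally finite superlinear separation and approximation hold for
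all closed radial sets. In the other spaces of the class, they fail for the
exterior of the unit ball. We also find the exact limit of the theory with
prescribed generators: for separable direction sets, compactness can be
relaxed to $\sigma$-compactness and no further.

Section~\ref{sec:preliminaries} contains the terminology.
Sections~\ref{sec:flat} and~\ref{sec:cells} introduce flat sets and convex
partitions, and Section~\ref{sec:construction} contains the main
construction. The covering theorem is stated in Section~\ref{sec:corson}, and
its radial form in Section~\ref{sec:radial}. Section~\ref{sec:prescribed}
deals with prescribed families. Sections~\ref{sec:comparison}
and~\ref{sec:conclusion} discuss earlier work and the scope of the results.

\section{Radial geometry and local finiteness}\label{sec:preliminaries}

In this section, we define the approximations to be studied, state the
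results on Banach spaces that we quote, and prove two elementary lemmas.

Throughout, $X$ is a nonzero real Banach space, with closed unit ball $B_X$
and unit sphere $S_X$. We put $B(x,\rho)=x+\rho B_X$ and
$E_X=\{x\in X:\|x\|\geq1\}$. Subspaces are always closed. An indexed family
of sets is \emph{locally finite} if every point of $X$ has a norm
neighbourhood meeting only finitely many members. It is \emph{point-finite}
if every point belongs to only finitely many members. A function is
\emph{superlinear} if it is positively homogeneous and superadditive.

\begin{definition}
A nonempty set $R$ is \emph{radiant} if $tR\subset R$ for $0\leq t\leq1$. A
nonempty set $D$ with $0\notin D$ is \emph{co-radiant} if $tD\subset D$ for
$t\geq1$. For $0<\eta<1$ and $C\subset X$, put
\begin{gather*}
 \Sigma_D=\{d/\|d\|:d\in D\},\qquad
 D_\eta=\bigcup_{d\in D}B(d,\eta\|d\|),\\
 \sdw C=\{tc:t\geq1,\ c\in C\}.
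\end{gather*}
\end{definition}

For closed $D$, the set $D_\eta$ is the co-radiant $\eta$-neighbourhood of
\cite[Definition~7.1]{GM2}.

\begin{definition}\label{def:approx}
Let $D$ be closed and co-radiant. A \emph{locally finite relative
$\eta$-outer approximation} of $D$ is a set
$D^\eta=\bigcup_{i\in I}\{p_i\geq1\}$, where the functions $p_i$ are
Lipschitz and positively homogeneous, the family $(\{p_i\geq1\})_{i\in I}$ is
locally finite, and
\[
 D\subset\bigcup_{i\in I}\{p_i>1\}\subset D^\eta\subset D_\eta .
\]
It is \emph{superlinear} if every $p_i$ is superlinear.
\end{definition}

\begin{definition}
A function $b:X\to\R$ \emph{locally depends on finitely many coordinates}, or
is \emph{LFC}, if each point has a neighbourhood $V$ for which there is a
subspace $Y$ of finite codimension with $b(y)=b(y')$ whenever $y,y'\in V$ and
$y-y'\in Y$. It is a \emph{bump} if $\{b\neq0\}$ is nonempty and bounded.
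Continuity is not part of either definition.
\end{definition}

A biorthogonal system $(e_\gamma,e_\gamma^*)_{\gamma\in\Gamma}$ in
$X\times X^*$ is a \emph{strong Markushevich basis}, or \emph{strong
M-basis}, if
\begin{equation}\label{eq:strong}
 x\in\overline{\spn}\{e_\gamma:e_\gamma^*(x)\neq0\},\qquad\forall x\in X.
\end{equation}
A norm is \emph{locally uniformly rotund} (LUR) if $x_j\to x$ whenever
$\|x_j\|\to\|x\|$ and $\|x+x_j\|\to2\|x\|$. We use the following results.
\begin{enumerate}[(R1)]
\item Every separable Banach space has a strong M-basis \cite{Terenzi}, and
so does every weakly compactly generated space \cite[Chapter~5]{HMVZ}.
\item A Banach space with a strong M-basis has an equivalent LUR norm
(Troyanski; see \cite[Theorem~3.48]{HMVZ}).
\item A separable Banach space with a Fr\'echet differentiable bump has a
separable dual \cite[Theorem~II.5.3]{DGZ}.
\end{enumerate}

\begin{lemma}\label{lem:radius}
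For every open covering $\cU$ of $X$ there is a continuous function
$r:X\to(0,1)$ such that each ball $B(x,r(x))$ lies in a member of $\cU$.
\end{lemma}

\begin{proof}
Let $2r(x)$ be the supremum of those $\rho\leq1$ for which $B(x,\rho)$ lies in
a member of $\cU$. This supremum is positive and $1$-Lipschitz in $x$.
\end{proof}

\begin{lemma}\label{lem:shadows}
If $C$ is closed and $0\notin C$, then $\sdw C$ is closed. If $C$ misses a
radiant set, so does $\sdw C$. If $(C_i)$ is locally finite, so is
$(\sdw C_i)$.
\end{lemma}

\begin{proof}
Suppose $t_jc_j\to x$, with $t_j\geq1$ and $c_j\in C$. Since $\dist(0,C)>0$,
a subsequence of $(t_j)$ converges to some $t\geq1$, and then $x/t\in C$. The
second assertion follows from the definition of radiancy. For the third,
compactness gives $\delta>0$ such that $[0,x]+\delta B_X$ meets only finitely
many $C_i$. If $\sdw C_i$ meets $B(x,\delta)$, then $C_i$ is one of these.
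\end{proof}

\section{Flat sets}\label{sec:flat}

In this section, we isolate the property that the hypotheses of the main
theorem have in common.

\begin{definition}\label{def:flat}
A nonempty bounded set $A\subset X$ is \emph{flat} if there is a continuous
function $r:X\to[0,+\infty)$ with the following properties.
\begin{enumerate}[(F1)]
\item The set $\{r=0\}$ misses $A$ and is a countable union of weakly closed
sets, possibly empty.
\item For every $a\in A$ there is a subspace $Y$ of finite codimension such
that $a+r(a)B_Y\subset A$.
\end{enumerate}
\end{definition}

The set $A$ need not be open, closed, or convex, and nothing is assumed about
the dependence of $Y$ on $a$. Translates of flat sets are flat.

\begin{proposition}\label{prop:flat}
The space $X$ contains a flat set in each of the following cases.
\begin{enumerate}[\upshape(i)]
\item The union of some locally finite family of weakly closed sets has a
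nonempty bounded complement.
\item There is an LFC bump on $X$.
\item Some nonempty bounded open set is a $G_\delta$ set for the weak
topology.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), let $A$ be the complement. Lemma~\ref{lem:radius} gives a continuous
$r>0$ such that each ball $B(x,r(x))$ meets only finitely many members. For
$a\in A$, the union of the members meeting $B(a,r(a))$ is weakly closed and
does not contain $a$. It therefore misses $a+Y$ for some subspace $Y$ of
finite codimension, which proves (F2).

For (ii), let $b$ be the bump and $A=\{b\neq0\}$. Apply
Lemma~\ref{lem:radius} to the interiors of the neighbourhoods in the
definition of an LFC function. Then $b$ is constant on $a+r(a)B_Y$ for a
suitable $Y$. In these two cases $\{r=0\}$ is empty.

For (iii), let $A$ be the given set, $r=\frac12\dist(\cdot,X\setminus A)$,
and $Y=X$.
\end{proof}

\section{Convex partitions and their centres}\label{sec:cells}

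In this section, we construct smooth partitions of unity carried by locally
finite families of convex sets. These sets are usually unbounded. We show
that their points of nearly minimal norm nevertheless approximate every
vector, in a locally uniform way.

\begin{definition}\label{def:cell}
A \emph{cell} is a pair $W=(C_W,\psi_W)$, where $C_W\subset X$ is closed and
convex, $\psi_W:X\to[0,1]$ is a nonzero $C^\infty$ LFC function, and
\begin{equation}\label{eq:margin}
 \{\psi_W>0\}+\eps B_X\subset C_W\quad\text{for some }\eps>0.
\end{equation}
Statements about inclusion, intersection, and local finiteness of cells refer
to the sets $C_W$. A \emph{subdivision} of $W$ is a locally finite family of
cells $V$ contained in $W$ such that $\sum_V\psi_V=\psi_W$. A \emph{convex
partition} is a subdivision of the cell $(X,1)$.
\end{definition}

Pairs whose function vanishes identically are discarded without mention. Two
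operations will be used repeatedly. First, a cell $W$ can be \emph{cut} by a
convex partition $(V_i)$: the pairs $(C_W\cap C_{V_i},\psi_W\psi_{V_i})$ form
a subdivision of $W$. Second, if some members of a subdivision of $W$ are
replaced by subdivisions of themselves, the result is again a subdivision of
$W$. Local finiteness is preserved because each new cell lies in the one it
came from.

\begin{lemma}\label{lem:grid}
Let $S:X\to c_0(I)$ be a bounded linear operator. There is a convex partition
whose sets have the form
\[
 C_m=\{x\in X:\|Sx-m\|_\infty\leq4/5\},
\]
with $m\in\Z^I$ finitely supported.
\end{lemma}

\begin{proof}
Choose a $C^\infty$ function $\theta:\R\to[0,1]$, equal to $1$ on
$[-1/4,1/4]$ and to $0$ outside $(-3/4,3/4)$, such that
$\sum_{j\in\Z}\theta(t-j)=1$. Put
\[
 \psi_m(x)=\prod_{i\in I}\theta\bigl((Sx)_i-m_i\bigr).
\]
Fix $x$. The set $J=\{i:|(Sx)_i|\geq1/10\}$ is finite. On the neighbourhood
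$U=\{y:\|Sy-Sx\|_\infty<1/10\}$ of $x$ we have $|(Sy)_i|<1/5$ for $i\notin J$.
If $C_m$ meets $U$, then $m$ vanishes outside $J$ and $\|m-Sx\|_\infty<1$.
This leaves finitely many $m$. For these $m$, the factors with $i\notin J$
equal $1$ on $U$; for the others, $\psi_m=0$ on $U$. Hence the functions
$\psi_m$ are $C^\infty$ and LFC, and their sum is $1$. Finally,
$\psi_m(x)>0$ implies $\|Sx-m\|_\infty\leq3/4$, which gives
\eqref{eq:margin}.
\end{proof}

For the rest of this section and throughout Section~\ref{sec:construction},
$X$ has a strong M-basis. By (R2), we may assume that its norm is LUR. We
normalize $\|e_\gamma^*\|=1$, so that $Tx=(e_\gamma^*(x))_\gamma$ defines a
bounded operator $T:X\to c_0(\Gamma)$. For each finite $F\subset\Gamma$ and
each $n\geq1$, fix a nonempty finite set $N(F,n)\subset B_{X^*}$ such that
\begin{equation}\label{eq:norming}
 \max_{f\in N(F,n)}f(v)\geq(1-1/n)\|v\|,\qquad
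 \forall v\in\spn\{e_\gamma:\gamma\in F\}.
\end{equation}

\begin{definition}\label{def:order}
A cell $W$ has \emph{order $n$} if there is a finite set $F\subset\Gamma$
such that, for all $y,y'\in C_W$,
\[
 |e_\gamma^*(y)|\leq1/n\quad(\gamma\notin F),\qquad
 |f(y-y')|\leq1/n\quad(f\in N(F,n)).
\]
An \emph{$n$-centre} of $W$ is a point $c\in C_W$ with
$\|c\|\leq(1+1/n)\dist(0,C_W)$.
\end{definition}

Centres exist because $C_W$ is closed. If $W$ contains $0$, its only
$n$-centre is $0$.

\begin{lemma}\label{lem:subdivide}
Let $W$ be a cell, $n\geq1$, $Y$ a subspace of finite codimension, and
$\eps>0$. Then $W$ has a subdivision into cells $V$ of order $n$ such that
\[
 \dist(y-y',Y)<\eps,\qquad\forall y,y'\in C_V.
\]
\end{lemma}

\begin{proof}
Cut $W$ by the partition of Lemma~\ref{lem:grid} for $S=nT$. On the piece
indexed by $m$, the first condition of Definition~\ref{def:order} holds with
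$F$ the support of $m$. Let $G$ be a basis of $Y^\perp$. Since $X/Y$ has
finite dimension, $\dist(\cdot,Y)$ is at most a constant multiple of
$\sum_{g\in G}|g|$. Cut the piece again, using the operator
$x\mapsto(Lf(x))_{f\in N(F,n)\cup G}$. Each of these functionals oscillates
by less than $2/L$ on each new piece, so a large $L$ gives the remaining
conditions.
\end{proof}

\begin{lemma}\label{lem:centres}
For every $x\in X$ and $\eps>0$ there are $\delta>0$ and $n_0\geq1$ with the
following property. If $n\geq n_0$ and a cell of order $n$ meets
$B(x,\delta)$, then all its $n$-centres lie in $B(x,\eps)$.
\end{lemma}

\begin{proof}
Otherwise there are cells $W_j$ of orders $n_j\to\infty$, with finite sets
$F_j$, points $y_j\in C_{W_j}$ converging to $x$, and $n_j$-centres $c_j$
such that $\|c_j-x\|>\eps$. From $\|c_j\|\leq(1+1/n_j)\|y_j\|$ we obtain
$\limsup_j\|c_j\|\leq\|x\|$.

If $e_\gamma^*(x)\neq0$, then $|e_\gamma^*(y_j)|>1/n_j$, and hence
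$\gamma\in F_j$, for all large $j$. By \eqref{eq:strong}, there are vectors
$v_j\in\spn\{e_\gamma:\gamma\in F_j\}$ converging to $x$. By
\eqref{eq:norming}, there are $f_j\in N(F_j,n_j)$ with $f_j(x)\to\|x\|$.
Since $|f_j(c_j-y_j)|\leq1/n_j$, also $f_j(c_j)\to\|x\|$. Thus
$\|c_j\|\to\|x\|$ and $\|x+c_j\|\to2\|x\|$. The LUR property gives
$c_j\to x$, a contradiction.
\end{proof}

\section{From a flat set to convex refinements}\label{sec:construction}

In this section, we first use a flat set to cover the exterior of one ball by
a locally finite family of cells that avoid the origin. We then use scaled
copies of this family to refine an arbitrary open covering.

\begin{theorem}\label{thm:exterior}
Suppose that $X$ has a strong M-basis and contains a flat set. Then there are
$\kappa>0$ and a convex partition in which one cell has the set $B_X$ and all
the other cells miss $\kappa B_X$.
\end{theorem}

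\begin{proof}
Let $A$ and $r$ be as in Definition~\ref{def:flat}. After a translation,
$0\in A$. Write $\{r=0\}=\bigcup_{k\geq0}H_k$, with $H_k$ weakly closed, and
put $\eps_k=2^{-k}$. For $a\in A$ and $k\geq0$, call a subspace $Y$ of finite
codimension \emph{$(a,k)$-admissible} if
\[
 a+r(a)B_Y\subset A,\qquad(a+Y)\cap H_k=\varnothing.
\]
Such subspaces exist by (F1) and (F2). Admissibility passes to smaller
subspaces of finite codimension.

\smallskip
\emph{Step 1. A labelled tree of cells.}
We construct a tree with root $(X,1)$. Each node is either a leaf or has
children forming a subdivision of it. A node $W$ of depth $n\geq1$ is a cell
of order $n$, and we fix an $n$-centre $c_W$ of it. A \emph{label} of $W$ is
a quadruple $(k,a,z,Y)$, where $k\geq0$, $a\in A$, $z\in X$, the subspace $Y$
is $(a,k)$-admissible, and
\begin{equation}\label{eq:label}
 \dist(y-z,Y)<\eps_k,\qquad\forall y\in C_W.
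\end{equation}
Here $a$ is the position of a walk in $A$ after $k$ steps, and $z$ is the
centre at which the last step was recorded.

Choose a $(0,0)$-admissible subspace $Y_0$ and subdivide the root by
Lemma~\ref{lem:subdivide}, with the data $1$, $Y_0$, $\eps_0$. The children
that miss $0$ are unlabelled leaves. Those that contain $0$ receive the label
$(0,0,0,Y_0)$.

Let $W$ have depth $n$ and label $(k,a,z,Y)$. Declare $W$ a leaf if
\begin{equation}\label{eq:stop}
 \|c_W-z\|>r(a).
\end{equation}
Suppose that \eqref{eq:stop} fails. By \eqref{eq:label}, some vector of $Y$
is within $\eps_k$ of $c_W-z$, and its norm is at most $r(a)+\eps_k$.
Shortening it by at most $\eps_k$, we obtain
\begin{equation}\label{eq:step}
 d\in r(a)B_Y,\qquad\|c_W-z-d\|\leq2\eps_k.
\end{equation}
Then $a'=a+d\in A$. Choose an $(a',k+1)$-admissible subspace $Y'\subset Y$,
and subdivide $W$ by Lemma~\ref{lem:subdivide}, with the data $n+1$, $Y'$,
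$\eps_{k+1}$. A child $V$ receives the label
\[
 \begin{cases}
 (k+1,a',c_V,Y')&\text{if }\|c_V-c_W\|\leq\eps_k,\\
 (k,a,z,Y)&\text{otherwise.}
 \end{cases}
\]
In both cases \eqref{eq:label} holds for $V$. We call the first case an
\emph{update}.

Write $(k_W,a_W,z_W,Y_W)$ for the label of $W$. By \eqref{eq:step}, an update
from $k$ to $k+1$ changes $a-z$ by at most $3\eps_k$. The subspaces decrease
along the tree. Hence every descendant $V$ of a labelled node $W$ satisfies
\begin{equation}\label{eq:invariants}
 a_V-a_W\in Y_W,\qquad
 \|(a_V-z_V)-(a_W-z_W)\|\leq6\eps_{k_W}.
\end{equation}
Moreover, $z_V$ is either $z_W$ or the centre of a node on the path from $W$
to $V$.

No leaf contains $0$. Indeed, if a node $V$ other than the root contains $0$,
then it is labelled, and all centres on the path to $V$ vanish. Thus
$c_V=z_V=0$, and \eqref{eq:stop} fails.

\smallskip
\emph{Step 2. Infinite branches.}
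Let $(W_n)_{n\geq1}$ be an infinite branch whose cells all contain a point
$x$. Denote its centres by $c_n$ and its labels by $(k_n,a_n,z_n,Y_n)$. We
claim that, for some $a_*\in X$,
\begin{equation}\label{eq:branch}
 k_n\to\infty,\quad z_n\to x,\quad a_n\to a_*,\quad
 r(a_*)>0,\quad\|a_*-x\|\leq6.
\end{equation}

Lemma~\ref{lem:centres} gives $c_n\to x$. If $k_n$ were eventually equal to
some $k$, then $\|c_{n+1}-c_n\|>\eps_k$ for all large $n$, which is
impossible. So there are infinitely many updates, $k_n$ takes every
nonnegative integer value, and $z_n\to x$. By \eqref{eq:invariants}, the
sequence $(a_n-z_n)$ is Cauchy. It is bounded by $6$, since $k_1=0$ and
$a_1=z_1=0$. Completeness gives the limit $a_*$ and the last inequality in
\eqref{eq:branch}. Again by \eqref{eq:invariants}, $a_*\in a_n+Y_n$, so
$a_*\notin H_{k_n}$ for every $n$. Therefore $r(a_*)>0$.

\smallskip
\emph{Step 3. The leaves form a locally finite family.}
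Suppose that this fails at $x$. Call a node \emph{singular} if every
neighbourhood of $x$ meets infinitely many leaves descending from it. The
root is singular. A singular node is not a leaf, and it contains $x$ because
it is closed. It also has a singular child, since some neighbourhood of $x$
meets only finitely many of its children. We obtain an infinite branch
$(W_n)$ of singular nodes, to which \eqref{eq:branch} applies.

By continuity of $r$, choose $\eps>0$ such that $r>2\eps$ on $B(a_*,4\eps)$.
Take $\delta$ and $n_0$ from Lemma~\ref{lem:centres} for $x$ and $\eps$. Fix
$n\geq n_0$ with
\[
 \|z_n-x\|\leq\eps,\qquad\|a_n-a_*\|\leq\eps,\qquad6\eps_{k_n}\leq\eps.
\]
Let $V$ be a descendant of $W_n$ that meets $B(x,\delta)$. Every node on the
path from $W_n$ to $V$ meets this ball, so its centre lies in $B(x,\eps)$. In
particular, $c_V$ and $z_V$ lie in $B(x,\eps)$. By \eqref{eq:invariants},
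\[
 \|a_V-a_*\|\leq\|z_V-z_n\|+6\eps_{k_n}+\|a_n-a_*\|\leq4\eps.
\]
Consequently $\|c_V-z_V\|\leq2\eps<r(a_V)$, and $V$ is not a leaf. Thus no
leaf descending from $W_n$ meets $B(x,\delta)$, although $W_n$ is singular.
This contradiction proves local finiteness.

\smallskip
\emph{Step 4. The partition.}
Let $\sigma$ be the sum of the functions of all leaves. By Step~3, it is
$C^\infty$ and LFC. For each $n$, the leaves of depth less than $n$ together
with all nodes of depth $n$ form a convex partition. Hence
$0\leq\sigma\leq1$.

Put $M=6+\sup_{a\in A}\|a\|$ and let $\|x\|>M$. The nodes containing $x$ form
a finitely branching tree. It has no infinite branch, by \eqref{eq:branch},
so it is finite by K\"onig's lemma. For large $n$, no node of depth $n$
contains $x$, and therefore $\sigma(x)=1$. On the other hand, $\sigma(0)=0$.

It follows that $((M+1)B_X,1-\sigma)$ is a cell which, together with the
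leaves, forms a convex partition. The union of the leaves is closed and
misses $0$. Dilation by $1/(M+1)$ completes the proof.
\end{proof}

\begin{remark}
The delay in updating is needed because $Y'$ is known only after $d$ has been
chosen. The next displacement $c_V-c_W$ need not be close to $Y'$, so the walk
cannot follow it. We record a step only when this displacement is at most
$\eps_k$, and then ignore it. The ignored displacements are summable.
\end{remark}

\begin{theorem}\label{thm:refinement}
Suppose that $X$ has a strong M-basis and contains a flat set. For every open
covering $\cU$ of $X$ there is a convex partition each of whose cells lies in
a member of $\cU$.
\end{theorem}

\begin{proof}
Let $\ell$ be the function given by Lemma~\ref{lem:radius} for $\cU$, and let
$\kappa$ be as in Theorem~\ref{thm:exterior}. We define families of cells
$\cA_n$ and $\cB_n$. Let $\cA_1$ be a convex partition into cells of
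order~$1$.

Given $W\in\cA_n$, choose an $n$-centre $c_W$. Transport the partition of
Theorem~\ref{thm:exterior} by the map $y\mapsto c_W+\ell(c_W)y$, and cut $W$
by the result. The piece coming from $B_X$ lies in $B(c_W,\ell(c_W))$, hence
in a member of $\cU$; put it in $\cB_n$. The other pieces miss
$B(c_W,\kappa\ell(c_W))$. Subdivide them into cells of order $n+1$, and put
these in $\cA_{n+1}$. By induction,
\begin{equation}\label{eq:stage}
 \cB_1\cup\dots\cup\cB_n\cup\cA_{n+1}
\end{equation}
is a convex partition for every $n$.

Fix $x$, and choose $\eps>0$ such that $\kappa\ell\geq2\eps$ on $B(x,\eps)$.
Take $\delta\leq\eps$ and $n=n_0$ from Lemma~\ref{lem:centres}. If
$W\in\cA_n$ meets $B(x,\delta)$, then $\|c_W-x\|\leq\eps$, and so
\[
 B(x,\delta)\subset B(c_W,2\eps)\subset B(c_W,\kappa\ell(c_W)).
\]
Thus no cell of $\cA_{n+1}$ meets $B(x,\delta)$, and neither does any cell of
$\cB_m$ with $m>n$. The families $\bigcup_m\cB_m$ and \eqref{eq:stage}
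therefore have the same members meeting $B(x,\delta)$. Since $x$ was
arbitrary, $\bigcup_m\cB_m$ is the required convex partition.
\end{proof}

The hypotheses and the conclusion of Theorem~\ref{thm:refinement} are
unchanged by equivalent renorming. From now on, the norm of $X$ is again
arbitrary.

\section{The converse to Corson's theorem}\label{sec:corson}

In this section, we deduce the characterization of the spaces with locally
finite convex coverings, together with a necessary condition valid in every
Banach space.

\begin{theorem}\label{thm:main}
Let $X$ be a Banach space with a strong M-basis; for instance, let $X$ be
separable or weakly compactly generated. The following assertions are
equivalent.
\begin{enumerate}[\upshape(i)]
\item $X$ has a locally finite covering by bounded weakly closed sets.
\item $X$ has a locally finite covering by bounded convex sets.
\item Every open covering of $X$ has a locally finite refinement by open
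convex sets.
\item $X$ has an LFC bump.
\item $X$ has a $C^\infty$ LFC bump.
\item $X$ contains a flat set.
\item For every open covering of $X$ there is a convex partition each of
whose cells lies in a member of the covering.
\end{enumerate}
If $X$ is separable, they are also equivalent to the following.
\begin{enumerate}[\upshape(i)]
\setcounter{enumi}{7}
\item Some nonempty bounded open subset of $X$ is a weak $G_\delta$ set.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:refinement} gives (vi)$\Rightarrow$(vii). Given a partition
as in (vii), the sets $\co\{\psi_W>0\}$ are open and convex, cover $X$, and
lie in the sets $C_W$. This proves (iii). Applying (iii) to a covering by open
balls gives (ii), and taking closures gives (ii)$\Rightarrow$(i).

Assume (i), and let $A$ be the complement of the union of the members that
miss $0$. Then $0\in A$, and $A$ is covered by the finitely many members
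containing $0$. Hence $A$ is bounded, and Proposition~\ref{prop:flat}(i)
gives (vi).

If (vii) is applied to a covering by open balls, each $\psi_W$ is a
$C^\infty$ LFC bump. Thus (vii)$\Rightarrow$(v)$\Rightarrow$(iv), and
(iv)$\Rightarrow$(vi) is Proposition~\ref{prop:flat}(ii).

In a separable space, a locally finite family has only countably many
nonempty members. The set $A$ obtained from (i) is then a weak $G_\delta$
set, and it is open by local finiteness. This proves (viii).
Proposition~\ref{prop:flat}(iii) gives (viii)$\Rightarrow$(vi).
\end{proof}

\begin{corollary}\label{cor:general}
Let $X$ be any Banach space containing a flat set; for instance, let $X$ have
a locally finite covering by bounded weakly closed sets. Then every nonzero
separable subspace of $X$ has a $C^\infty$ LFC bump. In particular, $X$ is an
Asplund space.
\end{corollary}

\begin{proof}
The proof of (i)$\Rightarrow$(vi) did not use a basis. Let $A$ be flat with
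$0\in A$, and let $Z$ be a separable subspace. Then $A\cap Z$ is flat in $Z$,
with the function $r|_Z$. By (R1) and Theorem~\ref{thm:main}, $Z$ has a
$C^\infty$ LFC bump, and $Z^*$ is separable by (R3).
\end{proof}

\begin{example}\label{ex:spaces}
The assertions of Theorem~\ref{thm:main} hold in $c_0(\Gamma)$, by
Lemma~\ref{lem:grid} applied to the identity. They hold in every separable
isomorphically polyhedral space, since such a space has a locally finite
tiling by bounded convex bodies \cite{Fonf}. By \cite{FZ}, they fail in
$\ell_p$ and $L_p[0,1]$, $1\leq p<\infty$, and in $C[0,1]$. They also fail in
Hagler's space \cite{Hagler}, which is separable and $c_0$-saturated but has
a nonseparable dual. Thus the necessary condition of Fonf and Zanco is not
sufficient.
\end{example}

\section{Separation and approximation without compactness}\label{sec:radial}

In this section, we convert cells into superlinear functions and show that
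the conditions of Theorem~\ref{thm:main} govern the separation and
approximation of arbitrary closed radial sets.

\begin{lemma}\label{lem:superlinear}
If a cell $W$ misses $0$, there is a Lipschitz superlinear function
$p:X\to\R$ such that
\[
 \{\psi_W>0\}\subset\{p>1\}\subset\{p\geq1\}\subset\sdw C_W.
\]
\end{lemma}

\begin{proof}
The set $K=\co\{\psi_W>0\}$ is open and convex, and \eqref{eq:margin} gives
$K+\eps B_X\subset C_W$. In particular, $\|c\|>\eps$ for $c\in K$. Define
\[
 p(x)=\sup\{t-\|x-tc\|/\eps:t\geq0,\ c\in K\}.
\]
Each term is at most $\|x\|/\eps$. Hence $p$ is finite and
$(1/\eps)$-Lipschitz, and $p(0)=0$. It is superlinear because
$\{(t,tc):t\geq0,\ c\in K\}$ is a convex cone.

If $x\in K$, then $x/t\in K$ for some $t>1$, so $p(x)>1$. If $p(x)>1$, there
are $t>1$ and $c\in K$ with $\|x-tc\|<\eps(t-1)$, and then $x/t\in C_W$.
Thus $\{p>1\}\subset\sdw C_W$. By homogeneity, $\{p\geq1\}$ lies in the
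closure of $\{p>1\}$, and $\sdw C_W$ is closed by Lemma~\ref{lem:shadows}.
\end{proof}

\begin{theorem}\label{thm:radial}
Let $X$ be a Banach space with a strong M-basis. Each of the following
assertions is equivalent to those of Theorem~\ref{thm:main}.
\begin{enumerate}[\upshape(a)]
\item Whenever $R$ is closed and radiant, $D$ is closed and co-radiant, and
$R\cap D=\varnothing$, there are Lipschitz superlinear functions $p_i$ such
that the family $(\{p_i\geq1\})_i$ is locally finite and
\[
 D\subset\bigcup_i\{p_i>1\}\subset\bigcup_i\{p_i\geq1\}\subset X\setminus R.
\]
\item Every closed co-radiant set has a superlinear locally finite relative
$\eta$-outer approximation, for every $0<\eta<1$.
\item The set $E_X$ has such an approximation for some $0<\eta<1$.
\end{enumerate}
If $X$ is separable, the following assertion is also equivalent to them.
\begin{enumerate}[\upshape(a)]
\setcounter{enumi}{3}
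\item Some closed set that contains $E_X$ and misses $0$ is a countable union
of convex sets.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (vii) of Theorem~\ref{thm:main}, and apply it to the open covering
$\{X\setminus D,X\setminus R\}$. Retain the cells $W$ that meet $D$. They miss
$R$, hence $0$, and their sets $\{\psi_W>0\}$ cover $D$. By
Lemma~\ref{lem:shadows}, the sets $\sdw C_W$ miss $R$ and form a locally
finite family. Lemma~\ref{lem:superlinear} now gives (a).

For (a)$\Rightarrow$(b), note that $\intt D_\eta$ is co-radiant and contains
$D$. Its complement is a closed radiant set disjoint from $D$, to which (a)
applies. Clearly (b) implies (c).

Under (c), the pieces of the approximation are closed and convex, hence
weakly closed. Their union contains $E_X$ and misses $0$. By
Proposition~\ref{prop:flat}(i), $X$ contains a flat set.

Let $X$ be separable. The union in (c) is closed and has countably many
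nonempty pieces, which gives (d). Conversely, the set in (d) is the union of
the closures of its pieces. Its complement is therefore a nonempty bounded
open weak $G_\delta$ set, and (viii) holds.
\end{proof}

The passage from (c) to a flat set does not use a basis. Hence (c) implies the
conclusions of Corollary~\ref{cor:general} in every Banach space.

\begin{remark}
Two features of the finite theory in \cite[Section~7]{GM2} persist. First,
every $x\in D^\eta$ satisfies $\|x-d\|\leq\eta\|d\|$ for some $d\in D$, and
therefore
\[
 \|x-d\|\leq\frac{\eta}{1-\eta}\,\|x\|.
\]
Second, the functions in (a) combine into the positively homogeneous separator
$\Psi=\max\{0,\sup_ip_i\}$. By homogeneity, $(\{p_i\geq\lambda\})_i$ is
locally finite for every $\lambda>0$. Thus $\max\{\Psi,\lambda\}$ is locally
the maximum of $\lambda$ and finitely many $p_i$. It follows that $\Psi$ is
finite and continuous, that $\Psi>1$ on $D$, and that $\Psi<1$ on $R$.
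\end{remark}

\section{Prescribed directionally fine families}\label{sec:prescribed}

The pieces in Theorem~\ref{thm:radial} are built for the given sets. In this
section, we determine how far compactness can be relaxed when they must
instead come from a family of cones fixed in advance.

A family $\cF$ of proper closed cones is \emph{directionally fine}
\cite{GM1} if, for all $u\in S_X$ and $0<\delta<1$, some $C\in\cF$ satisfies
$u\in\intt C$ and $C\subset\cone B(u,\delta)$. Let $\cG_\cF$ be its family of
selected generators \cite[Definition~3.3]{GM2}. These are Lipschitz
positively homogeneous functions $\varphi\leq\|\cdot\|$. We call
$\{\varphi\geq\lambda\}$, with $\varphi\in\cG_\cF$ and $\lambda>0$, an
\emph{$\cF$-piece of level $\lambda$}. We need two facts.
\begin{enumerate}[(G1)]
\item If $0<\eps<\|y\|$, there are $\varphi\in\cG_\cF$ and $\lambda>0$ with
$\varphi(y)>\lambda$ and $\{\varphi\geq\lambda\}\subset\sdw B(y,\eps)$
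\cite[Theorem~4.1]{GM2}.
\item If all cones of $\cF$ are convex, every $\cF$-piece of level $\lambda$
has the form $\lambda v+C$, with $C\in\cF$ and $v\in S_X\cap C$. This is the
translation identity in \cite[Proposition~3.1]{GM2}.
\end{enumerate}

\begin{theorem}\label{thm:prescribed}
Let $X$ be any Banach space, and let $D\subset X$ be closed and co-radiant,
with $\Sigma_D$ separable. The following assertions are equivalent.
\begin{enumerate}[\upshape(i)]
\item $\Sigma_D$ is $\sigma$-compact.
\item For every directionally fine family $\cF$ and every $0<\eta<1$, the set
$D$ has a locally finite relative $\eta$-outer approximation by $\cF$-pieces.
\item For every directionally fine family $\cF$ of convex cones, $D$ is
covered by a point-finite family of $\cF$-pieces.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Then $D$ is a closed subset of the $\sigma$-compact set
$\cone\Sigma_D$, so $D=\bigcup_{n\geq1}K_n$ with $K_n$ compact. We choose
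finitely many pieces at each stage $n$. Let $O_n$ be the union of the strict
superlevels chosen before that stage. For $y\in K_n\setminus O_n$, apply (G1)
with $\eps=\min\{1/n,\eta\|y\|\}$. Retain finitely many of the resulting
pieces whose strict superlevels cover $K_n\setminus O_n$. All pieces lie in
$D_\eta$, and the increasing open sets $O_n$ cover $D$.

Suppose that the pieces are not locally finite at $x$. Then there are stages
$n_j\to\infty$, points $y_j\in D\setminus O_{n_j}$, scalars $t_j\geq1$, and
vectors $h_j\to0$ such that $t_j(y_j+h_j)\to x$. Along a subsequence,
$1/t_j$ converges, and hence $y_j$ converges to a point of $D$. This point
lies in some $O_m$, contradicting $y_j\notin O_{n_j}$ for large $j$. This
proves (ii), which clearly implies (iii).

Now suppose that (i) fails. For some integer $\tau\geq1$, the closed set
$\{u\in S_X:\tau u\in D\}$ is not $\sigma$-compact. Remove all its relatively
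open $\sigma$-compact subsets. Their union is $\sigma$-compact by the
Lindel\"of property, so the remaining closed set $P$ is nonempty. No set
$P\cap B(w,\rho)$ with $w\in P$ and $\rho>0$ is compact, since otherwise $w$
would have been removed. By completeness, none of them is totally bounded.

We choose $w_s\in P$ and $\rho_s>0$ for all finite sequences $s$ of positive
integers. Start with any $w_\varnothing\in P$ and $\rho_\varnothing=1/10$.
Given $w_s$ and $\rho_s$, choose $0<\delta_s\leq\rho_s/10$ and points
$w_{si}\in P\cap B(w_s,\rho_s/2)$, $i\in\N$, at mutual distances at least
$20\delta_s$. Put $\rho_{si}=\delta_s$, and write
\[
 B_s=B(w_s,\rho_s),\qquad B_s^*=B(w_s,4\rho_s),\qquad
 Q=\bigcap_{n}\bigcup_{|s|=n}B_s.
\]
The balls $B_{si}^*$ lie in $B_s$ and have mutual distances at least
$12\delta_s$. By induction, the balls $B_s^*$ with $|s|=n$ are disjoint, and
$\bigcup_{|s|=n}B_s$ is closed. Hence $Q$ is closed and consists of the limits
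of the points $w_s$ along infinite branches. In particular, $Q\subset P$.

For $u\in Q\cap B_s$, consider the closed convex cone
\[
 C_{s,u}=\cone\bigl([w_s,u]+\delta_sB_X\bigr)\subset\cone B(u,2\rho_s).
\]
It contains $u$ in its interior. The inequality
$\bigl\|v/\|v\|-w/\|w\|\bigr\|\leq2\|v-w\|/\|w\|$ shows that
$C_{s,u}\cap S_X\subset B_s^*$. It also shows that $C_{s,u}\cap S_X$ lies
within $3\delta_s$ of the compact set $\{w/\|w\|:w\in[w_s,u]\}$. Since the
points $w_{si}$ are $20\delta_s$-separated, $C_{s,u}\cap S_X$ meets only
finitely many of the balls $B_{si}$.

Let $\cF$ consist of the cones $C_{s,u}$ and of those cones
$\cone B(u,\delta)$, with $u\in S_X$ and $0<\delta<1$, that miss $Q$. The
former give directional fineness at the points of $Q$, and the latter give it
at the other points of $S_X$.

Suppose that a point-finite family of $\cF$-pieces covers $D$, and write its
members as in (G2). For fixed $s$, every member $\lambda v+C_{s,u}$ with
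$\lambda\leq\tau$ contains the point $(\tau/\delta_s)w_s$, because
\[
 \frac{\tau}{\delta_s}w_s-\lambda v
 =\frac{\tau}{\delta_s}\Bigl(w_s-\frac{\lambda\delta_s}{\tau}v\Bigr)
 \in C_{s,u}.
\]
So there are only finitely many such members. Choose $i(s)$ such that
$S_X\cap B_{s\,i(s)}$ misses all their cones. Starting from $\varnothing$ and
following these choices, we obtain an infinite branch and its limit $z\in Q$.

The point $\tau z\in D$ lies in some member $\lambda v+C$. Then
$\lambda\leq\|\tau z\|=\tau$ and $z\in C$. Since $C$ meets $Q$, it is some
$C_{s,u}$. Thus $z\in B_s^*$, which forces $s$ to lie on the chosen branch.
But then $z\in S_X\cap B_{s\,i(s)}\cap C_{s,u}$, contrary to the choice of
$i(s)$. Hence (iii) fails.
\end{proof}

\begin{example}
In $X=c_0$, the set $E_X$ has superlinear locally finite approximations of
every accuracy, by Theorem~\ref{thm:radial}. Its direction set $S_X$ is not
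$\sigma$-compact. By Theorem~\ref{thm:prescribed}, some directionally fine
family of convex cones yields no such approximation.
\end{example}

\section{Relation to Earlier Work and Discussion}\label{sec:comparison}

We now place the results among earlier theorems on radial sets, coverings,
and smoothness, and indicate the origin of the techniques.

Superlinear point separation is due to Zaffaroni \cite{Zaffaroni2007}. The
relative outer approximations, their recovery estimate, and the selected
generators come from Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM1,GM2}.
Their approximation theorem \cite[Theorem~7.1]{GM2} holds in every normed
space and gives finitely many pieces, under compactness of $\Sigma_D$.
Theorems~\ref{thm:radial} and~\ref{thm:prescribed} describe what remains
without that hypothesis, for free and for prescribed pieces respectively.
Rotundity enters Theorem~\ref{thm:radial} only through an auxiliary norm, and
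the conclusion holds for every equivalent norm.

The theorems of Corson \cite{Corson} and of Fonf and Zanco \cite{FZ} give
necessary conditions for (ii) and (i) of Theorem~\ref{thm:main}. The present
result replaces them by a necessary and sufficient condition, and shows that
the two covering properties coincide in spaces with a strong M-basis. Local
finiteness cannot be weakened to point-finiteness there: Marchese and Zanco
\cite{MZ} constructed a point-finite covering by bounded convex bodies in
every Banach space.

The closest characterizations concern tilings. Fonf \cite{Fonf} proved that a
separable Banach space has a locally finite tiling by bounded convex bodies
exactly when it is isomorphically polyhedral. De Bernardi, del R\'io, Russo,
and Somaglia \cite[Theorem~B]{DDRS} recently showed that a normed space has
such a tiling exactly when it has an equivalent polyhedral LFC norm. The
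members of such a tiling are themselves polytopes
\cite[Corollary~4.4]{DDRS}. The members of a covering need not be, so here
the finite local dependence has to be constructed. Our conclusions concern
bumps and coverings, and we make no claim about polyhedral norms or tilings.
Condition (d) of Theorem~\ref{thm:radial} may be read as a nonconvex
counterpart of the countable boundary criterion for polyhedrality
\cite{Fonf}, in which $E_X$ itself is a countable union of closed half-spaces.

H\'ajek and Johanis \cite{HJ} obtained a $C^\infty$ LFC bump from a continuous
LFC bump in spaces with a Schauder basis, and Johanis \cite{Johanis} studied
the structure of spaces with arbitrary LFC bumps. The implication
(iv)$\Rightarrow$(v) of Theorem~\ref{thm:main} needs no continuity. It applies
to all separable spaces, including those without the approximation property,
and to nonseparable spaces with a strong M-basis.

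Several ingredients of the proofs are classical. Pulling back LFC partitions
of unity from $c_0(\Gamma)$ goes back to Toru\'nczyk \cite{Torunczyk}.
Approximation by points of minimal norm under finitely many linear
constraints, in an LUR norm, is in the spirit of Kadec \cite{Kadec}. Ignoring
summably many small blocks is a standard device of basis theory; see
\cite{Johnson}. Flat sets are nonconvex and nonuniform relatives of the
asymptotically uniformly flat balls that characterize the subspaces of $c_0$
among separable spaces \cite{GKL}. The labelled tree of
Theorem~\ref{thm:exterior}, which combines these devices and yields local
finiteness, is the new step. Theorem~\ref{thm:prescribed} adapts to convex
cones the Hurewicz scheme for spaces that are not $\sigma$-compact and the
known link between total paracompactness and Menger's covering property; see
\cite{Lelek}.

\section{Conclusions}\label{sec:conclusion}

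For Banach spaces with a strong M-basis, and in particular for all separable
Banach spaces, three properties coincide: the existence of a locally finite
covering by bounded convex sets, the existence of a $C^\infty$ LFC bump, and
the locally finite superlinear approximation of all closed co-radiant sets.
Each of them implies that every open covering has a locally finite convex
refinement. With arbitrary prescribed generators and a separable direction
set, the exact condition is instead $\sigma$-compactness of that set.

The basis is used only to construct the cells and centres of
Section~\ref{sec:cells}. Without it, we have proved only the necessary
conditions of Corollary~\ref{cor:general}, and we do not know whether the full
equivalence holds. The construction also gives no bound on the number of
pieces that meet a neighbourhood of a given point.

\end{document}
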